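# Asymptotically Efficient Identification under Saturated Observation with an Unknown Noise Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter estimator for a saturated sensor that relies on a wrong noise distribution is in general inconsistent. This paper asks what accuracy is possible when the noise distribution is unknown and the regressors and thresholds may be generated by feedback. We first compute the semiparametric Cramér–Rao bound for every sample size. We then construct a recursive two-step algorithm that attains it asymptotically, both in distribution and in covariance. The only smoothness required of the noise density is finite Fisher information. The design must be bounded and stable, but the excitation need only grow slightly faster than $(\log n)^2$. Strong consistency is proved without stability, under nearly the Lai–Wei condition. The method follows an idea of Zhang and Guo: the estimating functions are evaluated at a preliminary prediction whose cumulative squared error is logarithmic.

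**Keywords.** system identification, saturated observations, censored regression, semiparametric efficiency, stochastic feedback, Cramér–Rao bound.

**MSC codes.** 93E12, 62N02, 62G05, 62L12

## 1. Introduction

### 1.1. Background

Many measuring devices report a signal exactly within some range and report only a limit value outside it. Linear regression observed in this way is called saturated observation in control, the Tobit model in econometrics, and censored regression in statistics. Since the tails of the noise are hidden, its distribution matters far more here than in ordinary least squares.

For a known noise distribution, an efficiency theory is available even under feedback. Zhang and Guo [18] proposed a two-step Newton algorithm for Gaussian noise of known variance. They proved strong consistency under the excitation condition of Lai and Wei [10], and asymptotic normality when the information is stable and grows faster than $(\log n)^2$. Under polynomial growth of the information, their estimates attain the Cramér–Rao (C-R) bound in covariance.

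For an unknown noise distribution, the benchmark is the C-R bound of the hardest parametric submodel [16]. Without saturation, Bickel [2] attained it for i.i.d. data, assuming only finite Fisher information. With one-sided censoring, the bound was computed in [3, 15], and estimators attaining it were constructed in [4, 6, 11, 17]. Newey [13] showed that it can be approached by combining the quantile restrictions of Powell [14]. These results for censored data concern independent observations with linearly growing information. The efficient constructions also require more smoothness of the noise density than the bound itself involves.

For dependent data, estimators that do not need the noise distribution have been based on a single conditional quantile [5, 19]. They are not efficient in general. To our knowledge, the following problem has remained open:

> Can the semiparametric C-R bound for saturated observations be attained under feedback, without persistent excitation, and for every noise density with finite Fisher information?

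The usual construction splits the sample into independent parts and corrects a $\sqrt n$-consistent estimate. Under feedback there are no independent parts, and under weak excitation there is no $\sqrt n$-consistent estimate.

The design in [18] suggests a replacement for both. Its first step predicts each output from past data with cumulative squared error $O(\log n)$, whatever the excitation. Its second step evaluates the score at this prediction, so the linearization error is controlled by that cumulative error. We show that this device also works with an infinite-dimensional nuisance parameter.

### 1.2. Contributions

We answer the above question affirmatively for bounded stable designs in which the worst-case lower and upper saturation probabilities sum to less than one. Firstly, we give an explicit formula for the bound under feedback and two-sided saturation. Secondly, we construct a recursive algorithm that needs no prior information on the parameter or the noise, and prove its strong consistency. Thirdly, we prove that its error is asymptotically normal and that its covariance attains the bound. As far as we know, attainment under finite Fisher information alone is new even for the Tobit model with bounded i.i.d. regressors.

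Several ingredients are borrowed. The two-step principle comes from [18]. The first step is an online Newton recursion [9] for a quantile, in the spirit of [14, 19]. The hazard representation of scores is due to [7, 15], and the use of many quantile levels is related to [13]. The new steps are an expansion with logarithmic remainder under arbitrary feedback (Lemma 4.2), and an approximation of the efficient score that does not depend on the conditioning of the design (Lemma 4.4).

Section 2 states the model and assumptions. Section 3 presents the bound, the algorithm and the theorems, which are proved in Section 4. Section 5 works out an example, and Section 6 concludes.

## 2. Problem Setup

We write $\|\cdot\|$ for the Euclidean norm, $a^{\otimes2}=aa^\top$, and $I(\cdot)$ for an indicator. Matrix inequalities refer to the semidefinite order. For a filtration $\{\mathcal F_k\}$, $\mathbb E_k$ denotes conditional expectation given $\mathcal F_k$. For a distribution $G$, put $G[w]=\int w\,dG$. Sums over $k$ run over $0\le k<n$.

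Consider the system
$$
y_{k+1}=\phi_k^\top\theta+v_{k+1},\qquad s_{k+1}=\min\{u_k,\max\{l_k,y_{k+1}\}\},\tag{2.1}
$$
where $-\infty\le l_k<u_k\le\infty$. The data are $\{\phi_k,l_k,u_k,s_{k+1}\}$. Both $\theta\in\mathbb R^m$ and the noise distribution $F$ are unknown. The noise need not be centered, so any intercept is part of $F$.

**Assumption 2.1.** The variables $\phi_k,l_k,u_k$ are $\mathcal F_k$-measurable, and $\|\phi_k\|\le M$ for a constant $M$.

**Assumption 2.2.** The noise $v_{k+1}$ is $\mathcal F_{k+1}$-measurable, is independent of $\mathcal F_k$, and has distribution $F$. The density $f$ of $F$ is absolutely continuous, and $\psi=-f'/f$ satisfies $\mathcal I_f=F[\psi^2]<\infty$.

**Assumption 2.3.** There are constants $p_-,p_+$ with $p_-+p_+<1$ such that for all $k$,
$$
\mathbb P(y_{k+1}<l_k\mid\mathcal F_k)\le p_-,\qquad \mathbb P(y_{k+1}>u_k\mid\mathcal F_k)\le p_+ .
$$

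**Remark 2.1.** None of these constants is known to the algorithm. For one-sided saturation, Assumption 2.3 says that an exact observation has probability bounded away from zero. Some restriction of this kind is needed: a binary sensor with threshold zero cannot determine the scale of $\theta$ when $F$ is unknown. Assumption 2.2 implies that $f$ is bounded and continuous, but it requires neither moments nor symmetry.

The noise values that are observed exactly at time $k+1$ form the window
$$
W_k=[\,l_k-\phi_k^\top\theta,\;u_k-\phi_k^\top\theta\,].
$$
Every $W_k$ contains the open interval $J=\{t:p_-<F(t)<1-p_+\}$. We fix $z\in J$ with $f(z)>0$.

For weights $\chi=(\chi_k)$ in $[0,1]$, define, with $0/0=0$,
$$
N[\chi]=\sum_k\chi_k,\qquad \mu[\chi]=\frac{\sum_k\chi_k\phi_k}{N[\chi]},\qquad V[\chi]=\sum_k\chi_k(\phi_k-\mu[\chi])^{\otimes2}.
$$
Define $\bar N,\bar\mu,\bar V$ in the same way with $\sum_k$ replaced by $\mathbb E\sum_k$ throughout. Then
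$$
a^\top V[\chi]a=\min_{|c|\le M\|a\|}\sum_k\chi_k(a^\top\phi_k-c)^2,\tag{2.2}
$$
and likewise for $\bar V$. Hence $V$ and $\bar V$ are increasing and concave in $\chi$.

Put $\Sigma_n=V[1]$, $\bar\Sigma_n=\bar V[1]$ and $\lambda_n=\lambda_{\min}(\bar\Sigma_n)$. For the weights $\chi_k=I(t\in W_k)$ we write $\bar N_n(t),\bar\mu_n(t),\bar V_n(t)$. Finally, let $x_k=(1,\phi_k^\top)^\top$.

## 3. Main results

### 3.1. Fisher information

Let $v\sim F$, and let $L_0^2(F)$ be the mean-zero subspace of $L^2(F)$. For an interval $W$, let $Q_W\xi$ be the conditional expectation of $\xi(v)$ given $v$ clipped to $W$.

For a point $q$ with $f(q)>0$, define the measure $\nu_q=F+F(q)(1-F(q))\delta_q$ and the operator
$$
\mathcal R_q\xi(t)=\begin{cases}
\xi(t)-\mathbb E[\xi(v)\mid v>t],&t>q,\\
\mathbb E[\xi(v)\mid v>q]-\mathbb E[\xi(v)\mid v<q],&t=q,\\
\xi(t)-\mathbb E[\xi(v)\mid v<t],&t<q.
\end{cases}
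$$
By Lemma A.1, $\mathcal R_q$ is an isometry from $L_0^2(F)$ onto $L^2(\nu_q)$.

Put $\gamma_q=\mathcal R_q\psi$ and $\Gamma_q=\gamma_q^2\nu_q$. Explicitly, $\gamma_q=\psi-f/(1-F)$ to the right of $q$, and $\gamma_q=\psi+f/F$ to the left. The measure $\Gamma_q$ has total mass $\mathcal I_f$. Its only atom is at $q$ and has mass $f(q)^2/[F(q)(1-F(q))]$.

Define
$$
\Delta_n=\int\bar V_n(t)\,\Gamma_z(dt),\qquad
U_n=\sum_k\big[Q_{W_k}(\phi_k\psi-\xi_n)\big](v_{k+1}),\tag{3.1}
$$
where $\xi_n=\mathcal R_z^{-1}(\bar\mu_n\gamma_z)$. Since $\bar V_n(t)\le\bar V_n(z)=\bar\Sigma_n$,
$$
\Gamma_z(\{z\})\,\bar\Sigma_n\le\Delta_n\le\mathcal I_f\,\bar\Sigma_n.\tag{3.2}
$$

**Lemma 3.1.** *Under Assumptions 2.1–2.3, $\mathbb EU_n=0$ and $\operatorname{Cov}(U_n)=\Delta_n$.*

*Suppose also that $(\phi_k,l_k,u_k)$ is generated from past data and exogenous randomness by a rule that does not involve $(\theta,F)$. Embed $F$ in any finite-dimensional family that is differentiable in quadratic mean, and regard its parameter as unknown. Then the Fisher information for $\theta$ is at least $\Delta_n$, with equality for a family with score $\xi_n$.*

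*Proof.* Let the family have score $\xi$. The design rule contributes nothing to the scores of the data. These are therefore $\sum_k\phi_kQ_{W_k}\psi(v_{k+1})$ for $\theta$ and $\sum_kQ_{W_k}\xi(v_{k+1})$ for the nuisance. The information for $\theta$ is the covariance of the first score after projecting out the second.

For $a\in\mathbb R^m$ and scalar $\xi\in L_0^2(F)$, martingale orthogonality and Lemma A.1 give
$$
\mathbb E\Big(\sum_k\big[Q_{W_k}(a^\top\phi_k\psi-\xi)\big](v_{k+1})\Big)^2
=\int\mathbb E\sum_kI(t\in W_k)\big(a^\top\phi_k\gamma_z(t)-\mathcal R_z\xi(t)\big)^2\nu_z(dt).
$$
The integrand is minimized pointwise by $\mathcal R_z\xi=a^\top\bar\mu_n\gamma_z$, and the minimum of the integral is $a^\top\Delta_na$. The densities proportional to $f(1+\eta^\top\xi_n/2)^2$, $\eta\in\mathbb R^m$, have score $\xi_n$ at $\eta=0$. ∎

Thus $\Delta_n^{-1}$ is the semiparametric C-R bound, $U_n$ is the efficient score, and neither depends on the choice of $z$.

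**Remark 3.1.** If $F$ is known up to location, the same calculation gives the information
$$
\Delta_n+\int\bar N_n(t)(\bar\mu_n(t)-c_n)^{\otimes2}\,\Gamma_z(dt),
$$
where $c_n$ is the average of $\bar\mu_n$ with respect to $\bar N_n\Gamma_z$. The second term is the exact cost of not knowing the shape of the noise distribution.

### 3.2. Adaptive asymptotically efficient algorithm

We approximate the efficient score by simple functions attached to a grid. Fix an integer resolution $K\ge1$, and put $t_j=j/K$. The index $j$ ranges over $|j|\le K^2$.

Let $B$ be a nondecreasing $C^2$ function equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put $b_j(r)=B(K^7(r-t_j))$ and
$$
(g_j,h_j)=\begin{cases}(b_j,\;b_{j-1}),&j>0,\\ (b_0,\;1),&j=0,\\ (1-b_j,\;1-b_{j+1}),&j<0.\end{cases}
$$
For any distribution $G$, define
$$
\eta_j^G=G[h_j]g_j-G[g_j]h_j,\qquad
\psi_j^G=\frac{G[(\eta_j^G)']}{G[(\eta_j^G)^2]+K^{-2}}\,\eta_j^G,\qquad
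\iota_j^G=G[(\psi_j^G)']\ge0.\tag{3.3}
$$
These depend on $G$ only through the integrals of the seven functions
$$
g_j,\quad h_j,\quad g_j^2,\quad g_jh_j,\quad h_j^2,\quad g_j',\quad h_j'.\tag{3.4}
$$
Each of these functions is constant on either side of $[t_j-2/K,\,t_j+2/K]$. It is therefore unaffected by clipping its argument to a window $[a,b]$ whenever
$$
\kappa_j([a,b]):=\min\Big\{1,\big(K\min\{t_j-a,\;b-t_j\}-2\big)_+\Big\}>0 .
$$

We also fix a dense sequence of levels $\tau_i\in(0,1)$ whose quantiles $q_i=F^{-1}(\tau_i)$ satisfy $f(q_i)>0$. Any dense sequence will do if $f>0$ on $\{0<F<1\}$. For arbitrary $F$, almost every sequence of independent uniform draws will do, because $f(v)>0$ almost surely. The levels are regarded as fixed from now on.

Finally, let $K_n\to\infty$ be deterministic positive integers with $K_n\le\log\log n$ for large $n$.

---

**Algorithm 3.1.** For each pair $1\le i\le K$, start the following recursion at time $k_K=\lceil e^K\rceil$.

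**Step 1.** Starting from $\bar\theta_{k_K}=0\in\mathbb R^{m+1}$ and $A_{k_K}=I_{m+1}$, compute
$$
\begin{aligned}
\bar y_k&=x_k^\top\bar\theta_k,\qquad A_{k+1}=A_k+K^{-2}x_k^{\otimes2},\\
\bar\theta_{k+1}&=\Pi_{A_{k+1}}\big\{\bar\theta_k+A_{k+1}^{-1}x_k[\tau_i-I(s_{k+1}\le\bar y_k)]\big\}.
\end{aligned}\tag{3.5}
$$
Here $\Pi_A$ is the projection onto the Euclidean ball of radius $K$ in the norm $\sqrt{x^\top Ax}$.

**Step 2.** Put $r_k=s_{k+1}-\bar y_k$ and $\hat\chi_{kj}=\kappa_j([l_k-\bar y_k,u_k-\bar y_k])^2$, with $\hat\chi_{kj}=0$ for $k<k_K$. At time $n$, let $\hat F_j$ be the empirical distribution of the $r_k$ with weights $\hat\chi_{kj}$, or $\delta_0$ if all these weights vanish. Let $\hat\psi_j,\hat\iota_j$ be given by (3.3) with $G=\hat F_j$. Form
$$
\Lambda_n=\sum_j\hat\iota_jV[\hat\chi_j],\qquad
\beta_n=\sum_j\sum_k\hat\chi_{kj}(\phi_k-\mu[\hat\chi_j])\big[\hat\psi_j(r_k)+\hat\iota_j\bar y_k\big].\tag{3.6}
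$$

**Output.** At time $n$, take $K=K_n$ and select the smallest $i\le K$ that passes the test
$$
N[\hat\chi_0]\ge n-K^5\log n.\tag{3.7}
$$
Let $\hat\theta_n$ be the Euclidean projection of $\Lambda_n^{-1}\beta_n$ onto the ball of radius $K$. Put $\hat\theta_n=0$ if no index passes or $\Lambda_n$ is singular.

---

**Remark 3.2.** Step 1 tracks a conditional quantile of the output, and (3.7) finds a quantile that is rarely saturated. Step 2 is a weighted least squares fit of pseudo-responses. Centering the regressors separately for each $j$ removes the first-order effect of the unknown $F$.

**Remark 3.3.** No past data need to be stored. The quantities in (3.6) are functions of the running sums of $\hat\chi_{kj}x_k^{\otimes2}$, $\hat\chi_{kj}x_k\bar y_k$ and $\hat\chi_{kj}x_kw(r_k)$, with $w$ in (3.4). All recursions started by time $n$ together hold $O(m^2\log^4n)$ numbers.

### 3.3. Convergence analysis

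The first theorem holds for arbitrary feedback.

**Theorem 3.2.** *Under Assumptions 2.1–2.3, there is an absolute constant $\alpha$ such that*
$$
\lambda_{\min}(\Sigma_n)\,\|\hat\theta_n-\theta\|^2=O(K_n^\alpha\log n)\qquad a.s.
$$

Since $K_n$ may grow arbitrarily slowly, this gives strong consistency under the condition of [10] up to an arbitrarily slowly growing factor.

For asymptotic normality we need a stability condition of the type used in [10, 18]. Put
$$
G_n(t)=\sum_kI(t\in W_k)\,x_k^{\otimes2},\qquad \bar G_n(t)=\mathbb EG_n(t).
$$

**Assumption 3.1.** There are deterministic $\varepsilon_n>0$ such that the event
$$
\Omega_n=\Big\{\pm\big(G_n(t)-\bar G_n(t)\big)\le\varepsilon_n\big(\bar G_n(t)+\lambda_nI_{m+1}\big)\text{ for all }t\Big\}
$$
has probability tending to one, and
$$
K_n^\alpha\Big(\varepsilon_n+\frac{\log^2n}{\lambda_n}\Big)\to0\qquad\text{for every }\alpha>0.\tag{3.8}
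$$

If $\varepsilon_n\to0$ and $\log^2n=o(\lambda_n)$, then (3.8) holds for all sufficiently slowly growing $K_n$.

**Theorem 3.3.** *Under Assumptions 2.1–2.3 and 3.1,*
$$
\Delta_n^{1/2}(\hat\theta_n-\theta)=\Delta_n^{-1/2}U_n+o_p(1)\xrightarrow{d}N(0,I_m),
\qquad \Delta_n^{-1/2}\Lambda_n\Delta_n^{-1/2}\xrightarrow{p}I_m .
$$

In particular, $(\hat\theta_n-\theta)^\top\Lambda_n(\hat\theta_n-\theta)$ is asymptotically $\chi^2_m$. This gives confidence regions without knowledge of $F$.

### 3.4. Efficiency analysis

**Theorem 3.4.** *Under the assumptions of Theorem 3.3, suppose that $\mathbb P(\Omega_n^c)=O(n^{-2})$. Then*
$$
\Delta_n^{1/2}(\mathbb E\hat\theta_n-\theta)\to0,\qquad
\Delta_n^{1/2}\operatorname{Cov}(\hat\theta_n)\Delta_n^{1/2}\to I_m .
$$

**Corollary 3.5.** *Let Assumptions 2.1–2.3 hold, and take $K_n=\lfloor\log\log n\rfloor$ for large $n$. The conclusions of Theorems 3.3 and 3.4 hold if, for some $c>0$ and all large $n$, either*

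1. *the triples $(\phi_k,l_k,u_k)$ are deterministic and $\lambda_n\ge(\log n)^{2+c}$; or*
2. *the triples are independent, or are possibly time-varying functions of the state of a uniformly ergodic Markov chain, and $\lambda_n\ge n^{1/2+c}$.*

The Markov chain in the second case may be driven by the system noise, so closed loops are included.

## 4. Proofs of the main results

Write $K=K_n$ and $\ell=\log n$, and take $n$ sufficiently large. Positive constants $c,C$ are deterministic and do not depend on $n$. We write $A\lesssim A'$ if $A\le CK^\alpha A'$ for an absolute constant $\alpha$.

Let $i^*$ be the first index with $p_-<\tau_{i^*}<1-p_+$, so that $q_{i^*}\in J$. Only the finitely many indices $i\le i^*$ will matter.

When treating a given $i$, we translate the noise axis by subtracting $q_i$ from $v_{k+1},W_k,J$ and $z$. This changes neither $\Delta_n$ nor $U_n$, and it gives $F(0)=\tau_i$ and $f(0)>0$. Put
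$$
e_k=q_i+\phi_k^\top\theta-\bar y_k\quad(k\ge k_K),\qquad e_k=0\quad(k<k_K).
$$
Then $y_{k+1}-\bar y_k=v_{k+1}+e_k$, and the window used in Step 2 is $W_k+e_k$.

Define the ideal quantities
$$
\chi_{kj}=\kappa_j(W_k)^2,\qquad \psi_j=\psi_j^F,\qquad \iota_j=\iota_j^F .
$$
Write $N_j,\mu_j,V_j$ and $\bar N_j,\bar\mu_j,\bar V_j$ for the moments with weights $\chi_j$, and put
$$
Y_n=\sum_{j,k}\chi_{kj}(\phi_k-\mu_j)\psi_j(v_{k+1}),\qquad
\bar Y_n=\sum_{j,k}\chi_{kj}(\phi_k-\bar\mu_j)\psi_j(v_{k+1}).
$$

All windows contain a fixed neighborhood of $z$. Hence, for large $K$, the weight $\chi_{kj}$ is a monotone function of just one endpoint of $W_k$: the right one if $t_j\ge z$, and the left one otherwise. It follows that
$$
\chi_{kj}=\int I(t\in W_k)\,\pi_j(dt)\tag{4.1}
$$
for a deterministic probability measure $\pi_j$ on $[t_j-3/K,\,t_j+3/K]$.

The following five lemmas are proved in Appendix A. The first two concern the algorithm.

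**Lemma 4.1.** *There is an event $\mathcal E_n$ with $\mathbb P(\mathcal E_n^c)\le n^{-2}$ on which $i^*$ passes (3.7), and on which every $i\le i^*$ that passes satisfies $\sum_ke_k^2\lesssim\ell$.*

**Lemma 4.2.** *On $\mathcal E_n$, every $i\le i^*$ that passes (3.7) satisfies*
$$
\|\beta_n-\Lambda_n\theta-Y_n\|\lesssim\ell,\tag{4.2}
$$
*and, for all unit vectors $a$,*
$$
|a^\top Y_n|+\Big|a^\top\Big(\Lambda_n-\sum_j\iota_jV_j\Big)a\Big|+a^\top(\Sigma_n-V_0)a
\lesssim\sqrt{\ell\,a^\top\Sigma_na}+\ell.\tag{4.3}
$$

The next two lemmas concern approximation. Let $\eta_j^*$ be $\eta_j^F$ with each $b_j(r)$ replaced by $I(r>t_j)$. Let $\psi_j^*$ be the orthogonal projection of $\psi$ onto the span of $\eta_j^*$ in $L^2(F)$, and put $\iota_j^*=\|\psi_j^*\|_2^2$. Define the cells $C_0=\{0\}$, $C_j=(t_{j-1},t_j)$ for $j>0$, and $C_j=(t_j,t_{j+1})$ for $j<0$.

**Lemma 4.3.** *The functions $\psi_j^*$ are orthogonal, and*
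$$
\iota_j^*\le\Gamma_0(C_j),\qquad \iota_0^*=\Gamma_0(\{0\})>0,\qquad \sum_j\iota_j^*\to\mathcal I_f .
$$
*Moreover, $\psi_j=(1-\rho_j)\psi_j^*+d_j$, where $0<\rho_j\le1$ and*
$$
\sum_j\rho_j\iota_j^*\to0,\qquad\sum_j\|d_j\|_2\to0,\qquad\sum_j|\iota_j-\iota_j^*|\to0 .
$$

**Lemma 4.4.** *Each of the matrices $\operatorname{Cov}(\bar Y_n-U_n)$ and $\pm(\Delta_n-\sum_j\iota_j\bar V_j)$ is at most*
$$
C(\bar\Sigma_n-\bar V_0)+o(1)\bar\Sigma_n .
$$

The last lemma records the consequences of stability.

**Lemma 4.5.** *On $\Omega_n$, for every $j$,*
$$
\bar N_j(\mu_j-\bar\mu_j)^{\otimes2}\le C\varepsilon_n\bar\Sigma_n,\qquad
\pm(V_j-\bar V_j)\le C\varepsilon_n\bar\Sigma_n .
$$
*Also $\pm(\Sigma_n-\bar\Sigma_n)\le C\varepsilon_n\bar\Sigma_n$, and for all $t$,*
$$
\pm\Big(\sum_kI(t\in W_k)(\phi_k-\bar\mu_n(t))^{\otimes2}-\bar V_n(t)\Big)\le C\varepsilon_n\bar\Sigma_n.\tag{4.4}
$$

**Proof of Theorem 3.2.** Work on $\mathcal E_n$. The selected index is at most $i^*$, so Lemma 4.2 applies to it. By Lemma 4.3, $\sum_j\iota_jV_j\ge cV_0$.

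Put $\lambda=\lambda_{\min}(\Sigma_n)$. Suppose first that $\lambda\ge K^{\alpha'}\ell$ for a sufficiently large absolute constant $\alpha'$. Then (4.3) gives $\Lambda_n\ge(c/2)\Sigma_n$. For $\tilde\theta=\Lambda_n^{-1}\beta_n-\theta$, (4.2) and (4.3) yield
$$
\tfrac c2\,\tilde\theta^\top\Sigma_n\tilde\theta\le\tilde\theta^\top(\beta_n-\Lambda_n\theta)
\lesssim\sqrt{\ell\,\tilde\theta^\top\Sigma_n\tilde\theta}+\ell\|\tilde\theta\|
\le2\sqrt{\ell\,\tilde\theta^\top\Sigma_n\tilde\theta}.
$$
Thus $\lambda\|\tilde\theta\|^2\lesssim\ell$. The final projection does not increase the error, since $\|\theta\|\le K$.

If instead $\lambda<K^{\alpha'}\ell$, we use $\|\hat\theta_n-\theta\|\le2K$ and reach the same bound. The Borel–Cantelli lemma completes the proof. ∎

**Proof of Theorem 3.3.** Fix $i\le i^*$, and let $\mathcal A_{n,i}$ be the part of $\mathcal E_n\cap\Omega_n$ on which $i$ is selected. We need only consider those $n$ for which this event has positive probability. Below, $o(1)$ denotes a deterministic null sequence.

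On $\mathcal A_{n,i}$, (4.3), Lemma 4.5 and (3.8) give
$$
\bar\Sigma_n-\bar V_0\le o(1)\bar\Sigma_n .
$$
Both sides are deterministic, so this inequality may be inserted into Lemma 4.4. With (3.2), we obtain
$$
\mathbb E\|\Delta_n^{-1/2}(\bar Y_n-U_n)\|^2\to0.\tag{4.5}
$$
Combining Lemmas 4.4 and 4.5 with (4.3) also gives
$$
\|\Delta_n^{-1/2}\Lambda_n\Delta_n^{-1/2}-I_m\|\le o(1)\quad\text{on }\mathcal A_{n,i}.\tag{4.6}
$$

Next, $\bar Y_n-Y_n=\sum_j(\mu_j-\bar\mu_j)Z_j$, where $Z_j=\sum_k\chi_{kj}\psi_j(v_{k+1})$ is a martingale sum with $\mathbb EZ_j^2\le C\bar N_j$. Lemma 4.5 and Minkowski's inequality give
$$
\mathbb E\big[\|\Delta_n^{-1/2}(Y_n-\bar Y_n)\|^2;\,\Omega_n\big]\le CK^4\varepsilon_n\to0.\tag{4.7}
$$

After multiplication by $\Delta_n^{-1/2}$, the remainder in (4.2) is $\lesssim\ell/\sqrt{\lambda_n}$, so it tends to zero by (3.8). The preceding proof shows that $\|\Lambda_n^{-1}\beta_n-\theta\|\le o(1)$ on $\mathcal A_{n,i}$, so the projection is inactive there. Combining these facts with (4.5)–(4.7) and summing over $i\le i^*$, we get
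$$
\mathbb E\Big[\big\|\Delta_n^{1/2}(\hat\theta_n-\theta)-\Delta_n^{-1/2}U_n\big\|^2;\,\mathcal E_n\cap\Omega_n\Big]\to0.\tag{4.8}
$$

It remains to prove that $\Delta_n^{-1/2}U_n$ is asymptotically normal. By Lemma A.1, the predictable quadratic variation of $U_n$ is
$$
\int\sum_kI(t\in W_k)(\phi_k-\bar\mu_n(t))^{\otimes2}\,\Gamma_z(dt).
$$
By (4.4), that of $\Delta_n^{-1/2}U_n$ tends to $I_m$ in probability.

Take $i=i^*$. Then $\chi_{k0}=1$, so (4.5) holds along the whole sequence by Lemma 4.4. The predictable quadratic variation of $\Delta_n^{-1/2}\bar Y_n$ therefore also tends to $I_m$ in probability. Its increments are $\lesssim\lambda_n^{-1/2}$ and tend to zero uniformly. Lemma A.3 gives $\Delta_n^{-1/2}\bar Y_n\xrightarrow{d}N(0,I_m)$, and (4.5) transfers this limit to $\Delta_n^{-1/2}U_n$. The theorem follows from (4.6) and (4.8). ∎

**Proof of Theorem 3.4.** The vectors $X_n=\Delta_n^{-1/2}U_n$ have mean zero and covariance $I_m$, and they converge in distribution to $N(0,I_m)$. Hence $\|X_n\|^2$ is uniformly integrable.

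The complement of $\mathcal E_n\cap\Omega_n$ has probability $O(n^{-2})$, and $\|\Delta_n^{1/2}(\hat\theta_n-\theta)\|^2\le CnK^2$ everywhere. So the restriction to $\mathcal E_n\cap\Omega_n$ can be removed from (4.8). The mean and covariance of $\Delta_n^{1/2}(\hat\theta_n-\theta)$ then have the same limits as those of $X_n$. ∎

**Proof of Corollary 3.5.** In the first case $G_n=\bar G_n$, and we may take $\varepsilon_n=1/n$.

In the second case, the Doob martingale of each entry of $G_n(t)$ has uniformly bounded increments. Azuma's inequality gives $\|G_n(t)-\bar G_n(t)\|\le C\sqrt{n\ell}$ with probability at least $1-n^{-4}$. The same holds for the one-sided limits at $t$.

On each side of $z$, both $G_n$ and $\bar G_n$ are monotone in $t$. Choose $O(n)$ points such that $\operatorname{tr}\bar G_n$ varies by at most one on each open interval of the resulting partition. A union bound and monotonicity make the estimate uniform in $t$, with probability $1-O(n^{-2})$. Thus we may take $\varepsilon_n=C\sqrt{n\ell}/\lambda_n$. Condition (3.8) holds in both cases. ∎

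## 5. An example

We illustrate the bound by an exact calculation. Let $\phi_k\in\{0,1\}$, $l_k=-\infty$ and $u_k=u$. Suppose that the noise is logistic with unit scale, which the algorithm does not know.

Let $p_b=F(u-b\theta)$ be the probability of an exact observation when $\phi_k=b$, and let $n_b$ be the expected number of times at which $\phi_k=b$. Since $\mathcal I_f=1/3$ and $\gamma_z=F-1$ to the right of $z$, formula (3.1) gives
$$
\Delta_n=\frac{n_0n_1}{n}\,\varphi(\min\{p_0,p_1\}),\qquad \varphi(p)=\frac{1-(1-p)^3}{3}.
$$
If the noise were known up to location, the information would be
$$
\Big[\frac1{n_0\varphi(p_0)}+\frac1{n_1\varphi(p_1)}\Big]^{-1}.
$$

Under the feedback law $\phi_k=I(s_k<u)$, the regressors form a two-state Markov chain with positive transition probabilities. The second case of Corollary 3.5 applies.

If instead $\phi_k=1$ only at deterministic probing times with $n_1\sim\log^3n$, the first case applies. For $p_0=0.9$ and $p_1=0.75$, both information numbers are asymptotic to $21n_1/64$. In this design, ignorance of the noise distribution costs nothing asymptotically. The difference of the two sample medians has asymptotic precision $n_1/4$, so its variance is about 31% larger.

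## 6. Concluding remarks

We have computed the semiparametric C-R bound for saturated observations under feedback and attained it by a recursive algorithm. The result needs no smoothness beyond finite Fisher information, and polylogarithmic excitation suffices.

Some limitations remain. The thresholds must be recorded, so the unrecorded random censoring allowed in [6, 11, 17] is not covered. Efficiency requires a rate in the stability condition, although that rate may be arbitrarily slow. The grid and smoothing exponents were chosen for the proof, and we make no claim about small samples. Natural next problems are unbounded regressors and sensors whose range is too narrow for Assumption 2.3. Efficient identification under one-bit communication, studied recently in [12], also lies outside the present setting.

## Appendix A. Lemmas and proofs

**Lemma A.1.** *The map $\mathcal R_q$ is an isometry from $L_0^2(F)$ onto $L^2(\nu_q)$. If $q$ is interior to the interval $W$, then $\mathcal R_qQ_W\xi=I(\cdot\in W)\,\mathcal R_q\xi$.*

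*Proof.* For a continuous distribution $G$, the map $\xi\mapsto\xi(t)-\mathbb E_G[\xi(v)\mid v>t]$ is an isometry from $L_0^2(G)$ onto $L^2(G)$ [7, 15]. Apply this to the law of $v$ given $v>q$ and, after reflection, to its law given $v<q$. The atom of $\nu_q$ accounts for the variance of $\mathbb E[\xi(v)\mid I(v>q)]$. This proves the first claim.

For $t$ interior to $W$, applying $Q_W$ changes neither the value at $t$ nor the conditional means on either side of $t$. Outside $W$, the function $Q_W\xi$ is constant on each side. This proves the second claim. ∎

**Lemma A.2** ([1, Theorem 1]). *Let $c_k$ be $\mathcal F_k$-measurable vectors, and let $\omega_{k+1}$ be martingale differences with $|\omega_{k+1}|\le b$. Put $A=I+\sum_kc_k^{\otimes2}$. With probability at least $1-\delta$, simultaneously for all vectors $a$,*
$$
\Big(\sum_ka^\top c_k\,\omega_{k+1}\Big)^2\le2b^2\,(a^\top Aa)\log\big(\sqrt{\det A}/\delta\big).
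$$

**Lemma A.3** ([8, Corollary 3.1]). *If the increments of a martingale array are bounded by constants tending to zero, and its predictable quadratic variation tends to $I_m$ in probability, then its row sums converge in distribution to $N(0,I_m)$.*

The next two proofs apply Lemma A.2 to $O(K^2)$ martingales in total, always with $\delta=n^{-3}$ and $\|c_k\|\le CK$. The logarithm in that lemma is then at most $C\ell$. We define $\mathcal E_n$ as the event on which all these inequalities hold for every $i\le i^*$.

**Proof of Lemma 4.1.** Put $\vartheta=(q_i,\theta^\top)^\top$, which lies in the ball of radius $K$. Define
$$
L_k=(\vartheta-\bar\theta_k)^\top A_k(\vartheta-\bar\theta_k),\qquad D_{k+1}=\tau_i-I(s_{k+1}\le\bar y_k).
$$
The projection in (3.5) is nonexpansive in its own norm, so
$$
L_{k+1}\le L_k+K^{-2}e_k^2-2e_kD_{k+1}+x_k^\top A_{k+1}^{-1}x_k.\tag{A.1}
$$
Note that $|e_k|\le CK$.

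Suppose that $l_k\le\bar y_k<u_k$. Then $\mathbb E_kD_{k+1}=F(0)-F(-e_k)$. Since $f$ is continuous and $f(0)>0$, for large $K$ we have
$$
e_k\,\mathbb E_kD_{k+1}\ge c\min\{e_k^2,|e_k|\}\ge K^{-2}e_k^2.\tag{A.2}
$$

For $i=i^*$, (A.2) also holds at all other times. Indeed, $q_i+\phi_k^\top\theta\in(l_k,u_k)$. So $\bar y_k<l_k$ implies $e_k>0$ and $D_{k+1}=\tau_i$, while $\bar y_k\ge u_k$ implies $e_k<0$ and $D_{k+1}=\tau_i-1$.

Let $n'$ be the number of times at which (A.2) fails. Then $n'=0$ for $i^*$. For any $i$, a failure implies $\hat\chi_{k0}=0$, so $n'\le K^5\ell$ if $i$ passes (3.7).

Now sum (A.1) from $k_K$ to $n-1$, and put $E=\sum_ke_k^2$. We use
$$
K^{-2}x_k^\top A_{k+1}^{-1}x_k\le\log\det A_{k+1}-\log\det A_k
$$
and apply Lemma A.2 to $\sum_ke_k(D_{k+1}-\mathbb E_kD_{k+1})$. This gives
$$
K^{-2}E\le CK^2\ell+C\sqrt{(1+E)\ell}+CKn' .
$$
Hence $E\le CK^4\ell+CK^3n'$, which proves the error bound.

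For $i^*$, all windows contain a fixed interval $[-\delta,\delta]$. Thus $\hat\chi_{k0}=1$ whenever $k\ge k_K$ and $|e_k|\le\delta/2$. Since $k_K\le\ell+1$,
$$
n-N[\hat\chi_0]\le k_K+4E/\delta^2\le K^5\ell .
$$
So $i^*$ passes the test. ∎

**Proof of Lemma 4.2.** There are $2K^2+1$ values of $j$, so it suffices to treat one. We drop the subscript $j$ and put $\hat\mu=\mu[\hat\chi]$.

Let $\hat\kappa,\kappa\in\mathbb R^n$ be the square roots of the weights. The function $\kappa_j$ is $K$-Lipschitz under translation of the window, so Lemma 4.1 gives
$$
\|\hat\kappa-\kappa\|^2\le K^2\sum_ke_k^2+k_K\lesssim\ell.\tag{A.3}
$$
Put $H=N[\hat\chi]+\ell$. Then $N[\chi]\lesssim H$ and $\sum_k|\hat\chi_k-\chi_k|\lesssim\sqrt{H\ell}$.

*Estimated coefficients.* Let $w$ be one of the functions (3.4), and put $\omega_{k+1}=w(v_{k+1})-F[w]$. The supremum and the Lipschitz constant of $w$ are $\lesssim1$. If $\hat\chi_k>0$, then $w(r_k)=w(v_{k+1}+e_k)$. By the Cauchy–Schwarz inequality and Lemma A.2,
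$$
N[\hat\chi]\,\big|\hat F[w]-F[w]\big|\lesssim\sum_k\hat\chi_k|e_k|+\Big|\sum_k\hat\chi_k\omega_{k+1}\Big|\lesssim\sqrt{H\ell}.
$$
The vector $N[\hat\chi](\hat\mu-\mu)=\sum_k(\hat\chi_k-\chi_k)(\phi_k-\mu)$ obeys the same bound.

If $N[\hat\chi]\ge\ell$, divide by $N[\hat\chi]\ge H/2$. Otherwise $\ell/H\ge1/2$, and boundedness suffices. In both cases the two errors are $\lesssim\sqrt{\ell/H}$.

Write $\psi_j=c_gg+c_hh$ and $\hat\psi_j=\hat c_gg+\hat c_hh$. The denominator in (3.3) is at least $K^{-2}$ on the convex set of possible moment vectors. So these coefficients and $\iota$ are functions of the seven moments whose size and Lipschitz constant are $\lesssim1$. Therefore
$$
|\hat c_g-c_g|+|\hat c_h-c_h|+|\hat\iota-\iota|+\|\hat\mu-\mu\|\lesssim\sqrt{\ell/H}.\tag{A.4}
$$

*Linearization.* Let $w\in\{g,h\}$. Since $e_k$ is $\mathcal F_k$-measurable and $|w''|\lesssim1$,
$$
w(v_{k+1}+e_k)=F[w]+F[w']e_k+\omega_{k+1}+e_k\omega'_{k+1}+\varrho_k .
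$$
Here $e_k\omega'_{k+1}$ is the conditionally centered part of $w(v_{k+1}+e_k)-w(v_{k+1})$, so $|\omega'_{k+1}|\lesssim1$. Also $|\varrho_k|\lesssim e_k^2$.

Multiply by $\hat\chi_k(\phi_k-\hat\mu)$ and sum. The constant term cancels. The last two terms contribute $\lesssim\ell$, by Lemma 4.1 and by Lemma A.2 with $c_k=\hat\chi_ke_kx_k$.

For the term containing $\omega_{k+1}$, put $S_w=\sum_k\chi_k(\phi_k-\mu)\omega_{k+1}$. Then
$$
\sum_k\hat\chi_k(\phi_k-\hat\mu)\omega_{k+1}-S_w
=\sum_k(\hat\chi_k-\chi_k)(\phi_k-\hat\mu)\omega_{k+1}+(\mu-\hat\mu)\sum_k\chi_k\omega_{k+1}.
$$
The first sum is $\lesssim\ell$, by (A.3) and Lemma A.2 with $c_k=(\hat\chi_k-\chi_k)x_k$. The second is $\lesssim\sqrt{\ell/H}\sqrt{H\ell}=\ell$. The random centering causes no difficulty, because Lemma A.2 holds for all $a$ simultaneously.

With $S=\sum_k\hat\chi_k(\phi_k-\hat\mu)e_k$, we have shown that
$$
\Big\|\sum_k\hat\chi_k(\phi_k-\hat\mu)w(r_k)-S_w-F[w']S\Big\|\lesssim\ell.\tag{A.5}
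$$
Lemma A.2 with $c_k=\chi_kx_k$ gives, for unit $a$,
$$
|a^\top S_w|\lesssim\sqrt{(1+a^\top Va)\ell}.\tag{A.6}
$$
Since $a^\top Va\le M^2N[\chi]\lesssim H$, we have $\|S_w\|\lesssim\sqrt{H\ell}$. The Cauchy–Schwarz inequality gives the same bound for $\|S\|$.

Because $\bar y_k=q_i+\phi_k^\top\theta-e_k$, the contribution of $j$ to $\beta_n-\Lambda_n\theta$ is
$$
\sum_k\hat\chi_k(\phi_k-\hat\mu)\hat\psi_j(r_k)-\hat\iota S .
$$
Insert (A.5) and replace $\hat c_g,\hat c_h,\hat\iota$ by $c_g,c_h,\iota$. By (A.4), the error is $\lesssim\ell$. The terms in $S$ then cancel, since $c_gF[g']+c_hF[h']=\iota$. What remains is $c_gS_g+c_hS_h$. As $F[\psi_j]=0$, this is the contribution of $j$ to $Y_n$. This proves (4.2).

*Information matrix.* The bound on $a^\top Y_n$ follows from (A.6) and $V\le\Sigma_n$. By (2.2) and (A.3),
$$
\Big|\sqrt{a^\top V[\hat\chi]a}-\sqrt{a^\top Va}\Big|\le2M\|\hat\kappa-\kappa\|\lesssim\sqrt\ell .
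$$
By (A.4) and $a^\top Va\lesssim H$, we also have $|\hat\iota-\iota|\,a^\top Va\lesssim\sqrt{\ell\,a^\top\Sigma_na}$. These two estimates bound the second term of (4.3).

Finally, (3.7) gives $\sum_k(1-\hat\kappa_{k0})^2\le n-N[\hat\chi_0]\lesssim\ell$. By (A.3), $\sum_k(1-\kappa_{k0})^2\lesssim\ell$ as well. The same use of (2.2) bounds the third term of (4.3). ∎

**Proof of Lemma 4.3.** For $j>0$, the function $\eta_j^*$ has mean zero, vanishes to the left of $C_j$, and is constant to its right. Hence $\mathcal R_0\eta_j^*$ is supported on $C_j$. The case $j<0$ is symmetric, and $\mathcal R_0\eta_0^*=I(\cdot=0)$. Lemma A.1 now gives orthogonality, the bound $\iota_j^*\le\Gamma_0(C_j)$, and equality for $j=0$.

Together with the constants, the $\eta_j^*$ span the step functions with jumps at the grid points, modulo $F$-null sets. These approximate every continuous function of compact support as $K\to\infty$, and hence every element of $L^2(F)$. Thus $\sum_j\iota_j^*\to\mathcal I_f$.

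Put $\rho_j=K^{-2}/(\|\eta_j^*\|_2^2+K^{-2})$. For $j>0$,
$$
\|\eta_j^*\|_2^2=(1-F(t_{j-1}))(1-F(t_j))(F(t_j)-F(t_{j-1})),
$$
and a symmetric formula holds for $j<0$. If $t\ne0$ and $f(t)>0$, this quantity is of order $1/K$ for the cell containing $t$. For $j=0$ it equals $\tau_i(1-\tau_i)$. Dominated convergence gives
$$
\sum_j\rho_j\iota_j^*\le\sum_j\rho_j\Gamma_0(C_j)\to0 .
$$

Integration by parts gives $F[(\eta_j^F)']=F[\eta_j^F\psi]$. Hence $\psi_j=T(\eta_j^F)$ and $(1-\rho_j)\psi_j^*=T(\eta_j^*)$, where
$$
T(\eta)=\frac{F[\eta\psi]}{\|\eta\|_2^2+K^{-2}}\,\eta .
$$
The map $\eta\mapsto\eta/\sqrt{\|\eta\|_2^2+K^{-2}}$ is $K$-Lipschitz and takes values in the unit ball. So $T$ is $2K\sqrt{\mathcal I_f}$-Lipschitz.

Since $f$ is bounded, $\|\eta_j^F-\eta_j^*\|_2\le CK^{-7/2}$. Therefore $\sum_j\|d_j\|_2\le CK^{-1/2}$. The last claim follows from $\iota_j=F[\psi_j\psi]$ and $\iota_j^*=F[\psi_j^*\psi]$. ∎

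**Proof of Lemma 4.4.** Let $Y_n^*$ be $\bar Y_n$ with $\psi_j$ replaced by $\psi_j^*$, and put $\Delta_n^*=\sum_j\iota_j^*\bar V_j$. Orthogonality and $\chi_{kj}^2\le\chi_{kj}$ give $\operatorname{Cov}(Y_n^*)\le\Delta_n^*$.

If $\chi_{kj}>0$, then $Q_{W_k}\psi_j^*=\psi_j^*$. Consequently
$$
\mathbb E[Y_n^*U_n^\top]=\sum_j\mathbb E\sum_k\chi_{kj}(\phi_k-\bar\mu_j)\big(\iota_j^*\phi_k-F[\psi_j^*\xi_n]\big)^\top=\Delta_n^* .
$$
It follows that
$$
0\le\operatorname{Cov}(U_n-Y_n^*)\le\Delta_n-\Delta_n^*.\tag{A.7}
$$

We next bound the right side. Fix $a$, and put
$$
\sigma(t)=a^\top\bar V_n(t)a,\qquad\sigma_*=a^\top\bar\Sigma_na,\qquad\sigma_j=a^\top\bar V_ja .
$$
The measures $\Gamma_z$ and $\Gamma_0$ have the same mass and agree outside the closed interval between $0$ and $z$. On that interval $\sigma_0\le\sigma(t)\le\sigma_*$, because $\chi_{k0}>0$ implies that $W_k$ contains it. Hence
$$
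a^\top\Delta_na\le\int\sigma\,d\Gamma_0+\mathcal I_f(\sigma_*-\sigma_0).
$$

The function $\sigma$ is nondecreasing to the left of $z$ and nonincreasing to the right. Its total variation is thus at most $2\sigma_*$. By (4.1) and concavity, $\sigma_j\ge\int\sigma\,d\pi_j$. So $\sup_{C_j}\sigma-\sigma_j$ is at most the variation of $\sigma$ on $[t_j-3/K,t_j+3/K]$, and these variations sum to at most $12\sigma_*$.

Using $\iota_j^*\le\Gamma_0(C_j)$, we conclude that
$$
a^\top(\Delta_n-\Delta_n^*)a\le2\mathcal I_f(\sigma_*-\sigma_0)
+\Big(\mathcal I_f-\sum_j\iota_j^*+12\max_{j\ne0}\Gamma_0(C_j)\Big)\sigma_*.\tag{A.8}
$$
The factor in large parentheses tends to zero, by Lemma 4.3 and the absolute continuity of $\Gamma_0$ away from $0$.

Finally, Lemma 4.3 gives
$$
\operatorname{Cov}(\bar Y_n-Y_n^*)\le2\Big[\sum_j\rho_j^2\iota_j^*+\Big(\sum_j\|d_j\|_2\Big)^2\Big]\bar\Sigma_n=o(1)\bar\Sigma_n
$$
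and $\pm\sum_j(\iota_j-\iota_j^*)\bar V_j\le o(1)\bar\Sigma_n$. Together with (A.7) and (A.8), this proves the lemma. ∎

**Proof of Lemma 4.5.** Let $\chi_k=\int I(t\in W_k)\pi(dt)$ for a deterministic probability measure $\pi$. By (4.1), this covers all the weights in the statement. Put $G=\sum_k\chi_kx_k^{\otimes2}$ and $\bar G=\mathbb EG$, and write $\varepsilon=\varepsilon_n\le1/4$. Averaging the inequalities that define $\Omega_n$ gives, for all vectors $b,b'$,
$$
|b^\top(G-\bar G)b'|\le\varepsilon\sqrt{b^\top(\bar G+\lambda_nI)b}\,\sqrt{b'^\top(\bar G+\lambda_nI)b'}.
$$
Apply this to the vectors $(-a^\top\bar\mu,a^\top)^\top$ and $(1,0,\dots,0)^\top$. With $\sigma_*=a^\top\bar\Sigma_na\ge\lambda_n\|a\|^2$, we obtain
$$
\begin{aligned}
\Big|\sum_k\chi_k\big(a^\top(\phi_k-\bar\mu)\big)^2-a^\top\bar Va\Big|&\le C\varepsilon\sigma_*,\\
N\,|a^\top(\mu-\bar\mu)|&\le C\varepsilon\sqrt{\sigma_*(\bar N+\lambda_n)},\\
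|N-\bar N|&\le\varepsilon(\bar N+\lambda_n).
\end{aligned}
$$
The first line contains (4.4).

If $\bar N>4\varepsilon\lambda_n$, the third line gives $\bar N/2\le N\le2\bar N$. The second line then yields
$$
(N+\bar N)\big(a^\top(\mu-\bar\mu)\big)^2\le C\varepsilon\sigma_*.\tag{A.9}
$$
Otherwise $N+\bar N\le C\varepsilon\lambda_n$, and (A.9) follows from $\|\mu-\bar\mu\|\le2M$.

The remaining claims follow from (A.9) and the identity
$$
V=\sum_k\chi_k(\phi_k-\bar\mu)^{\otimes2}-N(\mu-\bar\mu)^{\otimes2}.\qquad∎
$$
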